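\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\var}{{\rm var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\Risk}{{\rm Risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact minimax random designs and estimators\\ for the best linear approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial of degree $K$ is fitted to a regression function that lies within $L_2$ distance one of such a polynomial, and the $n$ design points are to be chosen. Azriel (2023) found the density that minimizes an asymptotic approximation of the maximal risk, when the points are independent and the estimator is weighted least squares. Here the risk itself is minimized, over all estimators and all designs, including sequential ones. When the noise variance $\sigma^2$ does not exceed Azriel's critical value, it is shown that the minimax risk is exactly $(K+1)(1+\sigma^2)/n$ for every $n$ above a threshold that depends only on $K$. It is attained by a design with dependent points. Above the critical value, Azriel's risk can be lowered by a term of exact order $n^{-3/2}$. In this case the exact minimax risk of linear estimators is found for every large $n$, along with a design and a biased estimator that attain it. Nonlinear and sequential methods can enlarge the second-order gain by a factor of at most $\pi$.
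\end{abstract}

\noindent {\bf Key words:} Balanced sampling, Experimental design, Minimax risk, Robust regression.

\section{Introduction}

An experimenter chooses points $X_1,\ldots,X_n$ in $[-1,1]$, observes a function $m$ at these points with noise of variance $\sigma^2$, and reports a polynomial of degree $K$. If $m$ is itself such a polynomial, optimal designs concentrate on a few points \citep{KW}. Starting with \citet{BD}, a large literature asks what should be done when the model is only approximately right; see \citet{Wiens2015}. The target is then the best approximation $\ell$ of $m$ within the linear model. Following \citet{Huber}, the deviation $m-\ell$ is allowed to range over an $L_2$ ball. Every fixed design has infinite maximal risk over this ball \citep{Wiens1992}, so the design has to be random \citep{WW}.

\citet{Azriel}, building on \citet{Wiens2000} and \citet{Nie}, draws the points independently from a density and uses least squares with inverse-density weights. For fixed $m$ the risk has a leading term of order $1/n$. His main theorem gives the density that minimizes the maximum of this term, and shows that its form changes at a critical variance $\sigma^2_{min}$. Denote the resulting value by $\rho/n$. The theorem does not say whether the actual risk can be kept below $\rho/n$ for all $m$ at a given sample size. Nor does it say whether another estimator, or a dependent or sequential design, can do better.

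The answers are easiest to describe for a straight line, where $\sigma^2_{min}=1$. Let $h(x)=1+3x^2$. For $\sigma^2\le1$, Azriel's density is proportional to $h$ and $\rho=2(1+\sigma^2)$. It is shown below that for large $n$ the points can be drawn with this marginal density in such a way that
\[
\sum_{i=1}^n\frac{1}{h(X_i)}=\frac n2 \quad\text{and}\quad \sum_{i=1}^n\frac{X_i}{h(X_i)}=0
\]
with probability one, while no sum $\sum_i f(X_i)$ has larger variance than under independence. The weighted Gram matrix is then not random, and $\rho/n$ becomes an upper bound with no remainder. In the other direction, a rapidly oscillating deviation acts like additional noise. It can raise the total variance at $x$ to $(1+\sigma^2)h(x)/2$, which makes all locations equally informative, and then no method has risk below $\rho/n$.

When $\sigma^2>1$ this profile is out of reach, since near $x=0$ it lies below $\sigma^2$. It turns out that the experimenter can then profit from a small bias, and that $\rho/n$ is no longer the minimax risk.

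The purpose of this work is to establish these facts for every $K$, and to find the best linear procedure above the critical variance. Earlier results are compared with the present ones in Section \ref{sec:main}.

\section{Problem formulation}\label{sec:form}

Unless stated otherwise, integrals, densities and the $L_2$ norm $\|\cdot\|$ refer to the uniform probability measure on $[-1,1]$. The Euclidean norm is $|\cdot|$, and $\pi$ is the number $3.14\ldots$. Fix $K\ge1$, put $d=K+1$, and let $\phi(x)$ be the column vector of the orthonormal Legendre polynomials of degrees $0,\ldots,K$. Let $h=|\phi|^2$, so that $h\ge1$ and $\int h=d$. For a square-integrable Borel function $m$, the best linear approximation is $\ell=\phi^T\beta$, where $\beta=\beta(m)=\int m\phi$.

The observations are
\begin{equation}\label{eq:model}
Y_i=m(X_i)+\ve_i,\qquad i=1,\ldots,n,
\end{equation}
with independent $N(0,\sigma^2)$ errors, $\sigma^2\ge0$; other errors are treated in Section \ref{sec:var}. A \emph{strategy} uses a random variable $\omega$ that is independent of the errors. It chooses $X_i$ as a measurable function of $\omega,Y_1,\ldots,Y_{i-1}$, and at the end it reports $\hat\ell=\phi^T\hat\beta$, where $\hat\beta$ is a measurable function of $\omega,Y_1,\ldots,Y_n$. Its risk is
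\[
\Risk(m)=E\|\hat\ell-\ell\|^2=E|\hat\beta-\beta|^2 .
\]
A strategy is \emph{linear} if the $X_i$ depend only on $\omega$ and $\hat\beta=\sum_ic_i(\omega)Y_i$.

Let ${\cal M}=\{m:\|m-\ell\|\le1\}$, which is the class used by \citet{Azriel}. The minimax risk and the linear minimax risk are
\[
{\cal R}_n=\inf_{\text{all strategies}}\ \sup_{m\in{\cal M}}\Risk(m),\qquad
{\cal L}_n=\inf_{\text{linear strategies}}\ \sup_{m\in{\cal M}}\Risk(m).
\]
One may also ask for a guarantee that remains in force outside $\cal M$. Let ${\cal A}_n$ be the infimum of $a+b$ over $a,b\ge0$ for which some strategy, not necessarily linear, satisfies
\begin{equation}\label{eq:ab}
\Risk(m)\le a+b\|m-\ell\|^2\quad\text{for all } m .
\end{equation}
The risk of a linear strategy is a constant plus a term that is homogeneous of degree two in $m$. It therefore satisfies \eqref{eq:ab} with $a+b=\sup_{\cal M}\Risk$ whenever the latter is finite. Hence
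\begin{equation}\label{eq:order}
{\cal R}_n\le{\cal A}_n\le{\cal L}_n .
\end{equation}

Let $p$ be a density and $G$ a finite-dimensional space of continuous functions. A non-sequential design is called \emph{$(p,G)$-balanced} if each $X_i$ has density $p$ and
\begin{align}
\sum_{i=1}^n g(X_i)&=n\int gp\quad\text{almost surely, for all } g\in G,\label{eq:B1}\\
\var\Big\{\sum_{i=1}^n f(X_i)\Big\}&\le n\int f^2p\quad\text{for all $f$ for which the right side is finite.}\label{eq:B2}
\end{align}
Such designs turn the asymptotic risk formula in Theorem 1 of \citet{Azriel} into an inequality that holds for all $m$ at once.

\begin{theorem}\label{thm:wls}
Let $p$ be a positive continuous density that is continuously differentiable outside a finite set. There is $n_0$, depending only on $K$ and $p$, such that for $n\ge n_0$ there is a design with marginal density $p$ under which the least squares estimator with weights $1/p(X_i)$ is unbiased and
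\begin{equation}\label{eq:wls}
\Risk(m)\le\frac1n\int\frac hp\,\{\sigma^2+(m-\ell)^2\}\quad\text{for all $m$ and $\sigma^2$.}
\end{equation}
\end{theorem}

Lower bounds will be indexed by square-integrable functions $\psi:[-1,1]\to\mathbb R^d$. Write $\psi=\Gamma\phi+\psi_\perp$, where $\Gamma=\int\psi\phi^T$, and define
\[
s(\psi)=\int\psi^T\phi,\qquad t(\psi)=1-\int(|\psi|^2-\sigma^2)_+,\qquad \Sigma(\psi)=\int\psi_\perp\psi_\perp^T,\qquad N(\psi)=\tr\{\Sigma(\psi)^{1/2}\}.
\]
Here $N(\psi)$ is the nuclear norm of the operator $f\mapsto\int f\psi_\perp$, so $N$ is a seminorm with $N(\psi)\le d^{1/2}\|\psi\|$. The functional $t$ is concave and continuous. For $\zeta>0$ let
\begin{equation}\label{eq:V}
V_n(\zeta)=\sup_{\psi:\ t(\psi)>0}\ \frac{s(\psi)^2}{n+\zeta^2N(\psi)^2/t(\psi)} .
\end{equation}

\begin{proposition}\label{prop:lower}
For every $n$ and $\sigma^2$, ${\cal A}_n\ge V_n(1)$ and ${\cal R}_n\ge V_n(\pi)$.
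\end{proposition}

It remains to evaluate these bounds and to attain them.

\section{Main result}\label{sec:main}

The solution of \citet{Azriel} is first restated in the present notation. His criterion is $\sigma^2\int h/p+\sup h/p$. Define $\kappa>0$ and the function $v$ by
\[
v=\max(\sigma^2,\kappa h),\qquad \int v=1+\sigma^2 .
\]
His Theorem 2 says that the criterion is minimized by $p^*\propto(hv)^{1/2}$. The minimum is
\[
\rho=\Big\{\int(hv)^{1/2}\Big\}^2 .
\]
The critical variance is $\sigma^2_{min}=h_{min}/(d-h_{min})$, where $h_{min}=\min h$; it equals $1$ for $K=1$ and $3/2$ for $K=2$. If $\sigma^2\le\sigma^2_{min}$, then $\kappa=(1+\sigma^2)/d$, $v=\kappa h$, $p^*=h/d$ and $\rho=d(1+\sigma^2)$. If $\sigma^2>\sigma^2_{min}$, then each of the sets $\{\kappa h<\sigma^2\}$ and $\{\kappa h>\sigma^2\}$ contains an interval.

Put
\begin{equation}\label{eq:gamma}
\psi^*=(v/h)^{1/2}\phi,\qquad \gamma=2\rho^{3/4}\kappa^{-1/4}N(\psi^*).
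\end{equation}
For a function $\psi$ with $t>0$ and nonsingular $\Sigma$ define, omitting the argument $\psi$,
\begin{equation}\label{eq:aux}
D=n+\frac{N^2}{t},\qquad \alpha=\frac{sN}{Dt},\qquad \chi=\Sigma^{-1/2}\psi_\perp ,
\end{equation}
and let $G_\psi$ be the span of the entries of $\psi\phi^T/|\psi|^2$ and $\psi\psi^T/|\psi|^2$.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model} the following hold.
\begin{enumerate}[(i)]
\item Let $\sigma^2\le\sigma^2_{min}$. Then ${\cal R}_n\ge\rho/n$ for every $n$. There is $n_0$, depending only on $K$, such that
\[
{\cal R}_n={\cal A}_n={\cal L}_n=\frac\rho n=\frac{(K+1)(1+\sigma^2)}{n}\qquad\text{for all } n\ge n_0 .
\]
This value is attained by the strategy of Theorem \ref{thm:wls} with $p=h/d$.
\item Let $\sigma^2>\sigma^2_{min}$. There is $n_0$, depending only on $K$ and $\sigma^2$, such that
\[
{\cal A}_n={\cal L}_n=V_n(1)\qquad\text{for all } n\ge n_0 .
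\]
For these $n$ the supremum $V_n(1)$ is attained at a continuous $\psi$ with $|\psi|\ge\sigma$, and an optimal linear strategy consists of a $(p,G_\psi)$-balanced design and an estimator $\hat\beta$, where
\begin{equation}\label{eq:opt}
p=\frac{D}{ns}\,\psi^T(\phi-\alpha\chi),\qquad \hat\beta=\frac sD\sum_{i=1}^n\frac{\psi(X_i)}{|\psi(X_i)|^2}\,Y_i .
\end{equation}
Moreover, $\gamma>0$ and
\begin{equation}\label{eq:second}
\frac\rho n-\frac{\pi\gamma}{n^{3/2}}+O(n^{-2})\ \le\ {\cal R}_n\ \le\ {\cal L}_n=\frac\rho n-\frac{\gamma}{n^{3/2}}+O(n^{-2}).
\end{equation}
\end{enumerate}
\end{theorem}

Thus, for large $n$, the value $\rho/n$ is the minimax risk if and only if $\sigma^2\le\sigma^2_{min}$. The estimator in \eqref{eq:opt} has bias $-\alpha\int m\chi$. Its maximal squared bias over $\cal M$ is $\alpha^2$, which is of order $1/n$, like the variance.

Two points are not settled. The thresholds $n_0$ are not computed, and the proof would give very large values; an explicit bound for moderate $n$ appears in Section \ref{sec:num}. Also, in case (ii) the quantities ${\cal A}_n$ and ${\cal L}_n$ are found exactly, but the second-order constant of ${\cal R}_n$ is only located between $\gamma$ and $\pi\gamma$.

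The closest earlier results are Theorem 1 of \citet{Nie} and Theorem 2 of \citet{Azriel}, to which $p^*$ and $\sigma^2_{min}$ are due. They minimize an asymptotic criterion for one estimator under independent sampling, and give no lower bound for other strategies. They also do not bound the maximal risk at a fixed $n$. Indeed, Azriel's estimator replaces the weighted Gram matrix by its expectation on an event of small positive probability. It therefore does not reproduce polynomials, and its risk is unbounded on $\cal M$.

For a single mean, exact minimax results over random designs go back to \citet{BL} and \citet{Mathe}. For regression with arbitrary responses, \citet{CP} and \citet{DCMW} obtain errors of order $d/n$, up to constant factors, with sample sizes nearly proportional to $d$. \citet{Borodow} finds the leading asymptotic constant for unweighted least squares on rows selected without seeing the responses, in the worst case over covariates of bounded leverage. To my knowledge, neither the exact values nor the $n^{-3/2}$ term in Theorem \ref{thm:main} has been obtained before.

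Several tools in the proofs are borrowed. Condition \eqref{eq:B1} is the balancing equation of survey sampling \citep{DT}. Constant sums with given marginals are studied by \citet{BH} and \citet{WangWang}. \citet[Theorem 1.6]{Ercan} obtains approximate balance for every $n$, with a variance bound whose constant is $5.569$; here the constant one in \eqref{eq:B2} is needed. The construction below combines splitting, as in \citet{Nummelin}, with the standard pairwise independence of sums modulo one. The lower bound uses the van Trees inequality \citep{GL}, with normal priors as in \citet{Pinsker} and with the squared cosine prior of \citet{Levit} and \citet{Bickel}. Problem \eqref{eq:V} is a dual design problem in the spirit of \citet{Elfving}.

\section{Unknown variance and heteroscedasticity}\label{sec:var}

The upper bounds use only that, given the design, the errors are uncorrelated with mean zero and variance at most $\sigma^2$. Theorem \ref{thm:main} is therefore unchanged if the risk is also maximized over all error distributions, possibly depending on $x$, with mean zero and variance at most $\sigma^2$.

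The strategy in case (i) involves neither $\sigma^2$ nor the radius of $\cal M$. Suppose that the variance is at most $\bar\sigma^2$ and $\|m-\ell\|\le\eta$, where $\bar\sigma^2\le\sigma^2_{min}\eta^2$. By rescaling, this one strategy is exactly minimax for all such pairs when $n\ge n_0$, with maximal risk $d(\bar\sigma^2+\eta^2)/n$.

The transition at $\sigma^2_{min}$ disappears if the variance function is constrained only by $\int\sigma^2(x)\le\bar\sigma^2$. In that case the minimax risk over $\cal M$ is $d(1+\bar\sigma^2)/n$ for every $\bar\sigma^2$ and every $n\ge n_0$. The upper bound is \eqref{eq:wls} with $p=h/d$ and $\sigma^2(x)$ in place of $\sigma^2$. For the lower bound, the proof of Proposition \ref{prop:lower} allows the error variance to depend on the cell. In the notation of that proof, take the variance $y\bar\sigma^2h(x_j)/d$ on the $j$th cell, $\tau=yh/d$ and $\psi=\{y(1+\bar\sigma^2)/d\}^{1/2}\phi$, and let $y\uparrow1$.

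\section{Numerical illustration}\label{sec:num}

The constants have closed forms for $K=1$ and $\sigma^2=7/2$. Here $\kappa=2$, and $v=\sigma^2$ exactly on $[-1/2,1/2]$. Put $u=(v/h)^{1/2}$. Then
\[
\int u=(7/6)^{1/2}\,{\rm arsinh}(3^{1/2}/2)+2^{-1/2}\approx1.55328,\qquad
\int u^2=\frac{7\arctan(3^{1/2}/2)}{2\cdot3^{1/2}}+1\approx2.44224,
\]
and $\rho^{1/2}=\int hu\approx2.98635$. By symmetry $\Sigma(\psi^*)$ is diagonal. Its entries are $\int u^2-(\int u)^2\approx0.02958$ and $9/2-\int u^2-(\rho^{1/2}-\int u)^2\approx0.00407$. Hence
\[
n{\cal L}_n=\rho-\gamma n^{-1/2}+O(1/n),\qquad \rho\approx8.918,\quad\gamma\approx2.046 .
\]
For comparison, Azriel's criterion equals $11$ for the uniform density, about $9.427$ for the density proportional to $h^{1/2}$, and $9$ for the density $h/2$. The term $\gamma n^{-1/2}$ exceeds the whole first-order advantage of $p^*$ over $h/2$ until $n$ is about $600$.

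Below the critical variance, a design that is easy to draw comes close to the exact value. Divide $[-1,1]$ into $n$ intervals of equal probability under $p=h/d$, draw one point from $p$ restricted to each, independently, and use least squares with weights $1/p(X_i)$.

\begin{proposition}\label{prop:strat}
If $\sigma^2\le\sigma^2_{min}$ and $n>2Kd$, the maximal risk of this strategy over $\cal M$ is at most $(1-2Kd/n)^{-2}\rho/n$. Consequently, $1\le n{\cal R}_n/\rho\le(1-2Kd/n)^{-2}$.
\end{proposition}

For $K=1$ and $n=100$, for example, this strategy is within $9\%$ of the minimax risk.

\section{General covariates}\label{sec:gen}

Part (i) of Theorem \ref{thm:main} does not rely on polynomials. Let $S$ be a bounded connected open subset of a Euclidean space. Let integrals, densities and the class $\cal M$ refer to a probability measure on $S$ with a positive continuous Lebesgue density. Let $\phi$ consist of $d$ orthonormal functions that are continuously differentiable on $S$ and continuous on its closure, with $h_{min}>0$. If $\sigma^2\le(1+\sigma^2)h_{min}/d$, then
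\[
{\cal R}_n=d(1+\sigma^2)/n\quad\text{for all large } n .
\]
When $h$ is constant, as in trigonometric regression over a full period, this covers every $\sigma^2$.

Two changes in the proofs are needed. In Proposition \ref{prop:lower}, the intervals are replaced by cells whose maximal diameter tends to zero. In Step 1 of Lemma \ref{lem:bal}, one chooses $k$ points and one coordinate direction at each, so that the $k$ partial derivatives of $g$ are linearly independent. This is possible because $S$ is connected. The inverse function theorem is then applied in these coordinates, with the remaining ones as parameters.

\section{Proofs}

\subsection*{Proof of Theorem \ref{thm:wls}}

Let $G$ be spanned by $1$ and the entries of $\phi\phi^T/p$, and choose a basis of $G$ that contains $1$. Lemma \ref{lem:bal} below, applied to constant sequences, gives a $(p,G)$-balanced design for all large $n$. By \eqref{eq:B1}, $\sum_i\phi(X_i)\phi(X_i)^T/p(X_i)=nI$. Therefore
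\[
\hat\beta-\beta=\frac1n\sum_{i=1}^n\frac{\phi(X_i)}{p(X_i)}\{m(X_i)-\ell(X_i)+\ve_i\}.
\]
The mean is $\int\phi(m-\ell)=0$. The errors contribute $n^{-1}\sigma^2\int h/p$ to the risk. By \eqref{eq:B2}, applied to each coordinate, the deviation contributes at most $n^{-1}\int h(m-\ell)^2/p$. \qed

\begin{lemma}\label{lem:bal}
Let $n$ run through an infinite set of integers. Let $p_n$ be densities with a common positive lower bound, and let $G_n$ be spanned by $1$ and the coordinates of a continuous map $g_n:[-1,1]\to\mathbb R^k$. Suppose that $g_n\to g$ uniformly, and that $1$ and the coordinates of $g$ are linearly independent. Suppose also that there is a finite set such that, on every compact interval avoiding it, $g_n$ is eventually continuously differentiable and $g_n'\to g'$ uniformly. Then a $(p_n,G_n)$-balanced design of size $n$ exists for all large $n$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:bal}}\\
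For $k=0$ independent points suffice, so let $k\ge1$. For a tuple $T$ of points, write $f(T)$ for the sum of $f$ over $T$. All constants in this proof are independent of $n$.

\emph{Step 1: a uniform component.} Enlarge the finite set to contain $\pm1$. If $u^Tg'=0$ outside it, then $u^Tg$ is constant by continuity, so $u=0$. Hence there are points $x_1,\ldots,x_k$ outside it for which $g'(x_1),\ldots,g'(x_k)$ are linearly independent. Near $(x_1,\ldots,x_k)$ the maps $T\mapsto g_n(T)$ converge, with their derivatives, to a map with invertible derivative. By the inverse function theorem there is a fixed ball on which, for all large $n$, they are diffeomorphisms with uniformly bounded Jacobians and with images containing a fixed cube.

Let $P$ be the law of $k$ independent points with density $p_n$. Since $p_n$ is bounded below, the law of $g_n(T)$ under $P$ is at least $\epsilon$ times the uniform law on that cube, for a constant $\epsilon\in(0,1)$. From now on write $p$ for $p_n$, and $g$ for $g_n$ after centering and rescaling, so that $\int gp=0$ and the cube is $y+[0,2)^k$. The function $g$ is bounded by a constant.

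Let $P(\cdot\mid u)$ be the conditional law of $T$ given $g(T)=u$, and let $P_1$ be its mixture over $u$ uniform on the cube. Then $\epsilon P_1\le P$. For a fixed integer $q>3/\epsilon$ there is thus a probability law $P_2$ with
\begin{equation}\label{eq:split}
qP=3P_1+(q-3)P_2 .
\end{equation}

\emph{Step 2: a group of points with an integer sum.} Fix $j\in\{0,1\}$ and put $L=kq+j$. Let $T_0$ consist of $q-3$ tuples with law $P_2$ and $j$ points with density $p$, all independent. Let $U_1,U_2$ be uniform on $[0,1)^k$ and $W_1,W_2,W_3$ uniform on $\{0,1\}^k$, independent of each other and of $T_0$. Let $U_3$ be the coordinatewise fractional part of $-\{3y+U_1+U_2+g(T_0)\}$. Given these variables, draw $T_i$ from $P(\cdot\mid y+W_i+U_i)$, independently for $i=1,2,3$.

The vector $U_3$ is uniform. It is independent of $(T_0,U_1)$, and also of $(T_0,U_2)$. Hence $T_1,T_2,T_3$ have law $P_1$, and $T_0,\ldots,T_3$ are pairwise independent. Let $T$ now denote the group of all their $L$ points. By \eqref{eq:split} and the law of total variance,
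\begin{equation}\label{eq:group}
Ef(T)=L\int fp,\qquad \var\{f(T)\}\le L\int f^2p .
\end{equation}
The sum $S=g(T)$ has mean zero and takes values in a subset ${\cal Z}$ of $\mathbb Z^k$ that is bounded by a constant. Let $r_z=\pr(S=z)$, and keep in $\cal Z$ only the values with $r_z>0$. The variables $S-W_1$ and $W_1$ are independent. Let $z_0$ be a most probable value of $S-W_1$, and let $z_i$ be $z_0$ plus the $i$th unit vector. Then $r_{z_0},\ldots,r_{z_k}$ are bounded below by a positive constant.

\emph{Step 3: combining $J$ groups.} Let ${\cal Z}'={\cal Z}\setminus\{z_0,\ldots,z_k\}$. Let $b_0,\ldots,b_k$ be the affine functions with $b_i(z_l)=1$ for $i=l$ and $b_i(z_l)=0$ otherwise. They are integer-valued on $\mathbb Z^k$. For $z\in{\cal Z}'$, independently, round $Jr_z$ up or down to a random integer $J_z$ with mean $Jr_z$. Define the integers
\[
J_{z_i}=Jb_i(0)-\sum_{z\in{\cal Z}'}J_zb_i(z),\qquad i=0,\ldots,k .
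\]
Since the $b_i$ span the affine functions,
\begin{equation}\label{eq:affine}
\sum_{z\in{\cal Z}}J_zH(z)=JH(0)\quad\text{for every affine } H .
\end{equation}
From $ES=0$ we get $J_{z_i}-Jr_{z_i}=-\sum_{{\cal Z}'}(J_z-Jr_z)b_i(z)$, which has mean zero and is bounded by a constant. So all counts are nonnegative once $J$ exceeds a constant.

Given the counts, draw $J_z$ groups from the law of $T$ given $S=z$, for each $z$, all independently. By \eqref{eq:affine} there are $J$ groups, and the total of $g$ over them is zero. The total of $f$ has mean $JL\int fp$. With $F(z)=E\{f(T)\mid S=z\}-Ef(T)$, its variance is
\begin{equation}\label{eq:totvar}
J\,E[\var\{f(T)\mid S\}]+\var\Big\{\sum_{z\in\cal Z}J_zF(z)\Big\}.
\end{equation}
Let $H=\sum_iF(z_i)b_i$. A random rounding with mean $\mu$ has variance at most $\mu/(1+\mu)$, and $(F-H)^2\le(1+1/\mu)(\mu F^2+H^2)$. By \eqref{eq:affine}, the second term of \eqref{eq:totvar} therefore equals
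\[
\sum_{z\in{\cal Z}'}\var(J_z)\{F(z)-H(z)\}^2\le\sum_{z\in{\cal Z}'}\{Jr_zF(z)^2+H(z)^2\}\le J\sum_{z\in{\cal Z}'}r_zF(z)^2+C\sum_{i=0}^kF(z_i)^2
\]
for a constant $C$. When $J$ is at least a constant $J_0$, we have $C\le Jr_{z_i}$ for all $i$, and the last expression is at most $J\var\{F(S)\}$. Then \eqref{eq:totvar} is at most $J\var\{f(T)\}\le JL\int f^2p$, by \eqref{eq:group}.

\emph{Step 4: all large sizes.} Since $kq$ and $kq+1$ are coprime, every large $n$ equals $Jkq+J'(kq+1)$ with $J,J'\ge J_0$. Join two independent designs from Step 3, one for each value of $j$, and permute the $n$ points at random. Each point then has density $p$, and \eqref{eq:B1} and \eqref{eq:B2} hold. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}

As $s$, $t$ and $N$ are continuous in $L_2$, it is enough to consider a continuous $\psi$ with $t(\psi)>0$. Fix $0<t'<t(\psi)$. Let $\tau=(|\psi|^2-\sigma^2)_++\eta$, where $\eta>0$ is so small that $t'+\int\tau<1$. Write the singular value decomposition
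\[
\psi_\perp=\sum_{l=1}^k\nu_lu_l\chi_l,\qquad \nu_l>0,\qquad \sum_l\nu_l=N .
\]
The $u_l$ are orthonormal vectors, and the $\chi_l$ are continuous orthonormal functions that are orthogonal to $\phi$. If $N=0$, then $k=0$.

\emph{The prior.} Let $\mu(x)=\phi(x)^T\xi+\sum_l\theta_l\chi_l(x)$, where the coordinates of $\vartheta=(\xi,\theta)$ are independent. Each $\xi_j$ has the density $B^{-1}\cos^2\{\pi y/(2B)\}$ on $[-B,B]$, whose Fisher information is $\pi^2/B^2$. Put $a_l^2=t'\nu_l/N$. For $\zeta=1$ let $\theta_l$ be $N(0,a_l^2)$, and for $\zeta=\pi$ give it the squared cosine density on $[-a_l,a_l]$. In both cases the Fisher information of $\theta_l$ is $\zeta^2/a_l^2$ and $E|\theta|^2\le t'$. In the second case $|\theta|^2\le t'$ surely.

Divide $[-1,1]$ into $J$ equal cells with midpoints $x_j$. On the $j$th cell let $m=\mu(x_j)+\tau(x_j)^{1/2}Z_j$, where the $Z_j$ are standard normal, independent of each other and of $\vartheta$. Riemann sums converge, and the averages involving the $Z_j$ have variances of order $1/J$. Hence, as $J\to\infty$,
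\begin{equation}\label{eq:limit}
E|\beta(m)-\xi|^2\to0,\qquad E\Big|\,\|m-\ell\|^2-|\theta|^2-\int\tau\,\Big|\to0 .
\end{equation}

\emph{Repeated visits to a cell.} Fix a strategy. Suppose that $X_i$ falls in cell $j$, which was visited $r$ times before, with average response $\bar Y$. Put $\delta=\sigma^2/\{\sigma^2+r\tau(x_j)\}$ if $r\ge1$, and $\delta=1$, $\bar Y=0$ if $r=0$. Given $\vartheta$, $\omega$ and the earlier responses, $Y_i$ is normal with mean $\delta\mu(x_j)+(1-\delta)\bar Y$ and variance $\sigma^2+\delta\tau(x_j)$.

Consider an auxiliary experiment in which each visit to cell $j$ returns a fresh observation $Y_i'\sim N\{\mu(x_j),\sigma^2+\tau(x_j)\}$. Since $\delta^2\{\sigma^2+\tau(x_j)\}\le\sigma^2+\delta\tau(x_j)$, the response $Y_i$ can be simulated without knowing $\vartheta$, by adding independent normal noise to $\delta Y_i'+(1-\delta)\bar Y$. So the joint law of $(\vartheta,\hat\beta)$ can be reproduced in the auxiliary experiment.

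\emph{The van Trees argument.} In that experiment, let $q$ be the joint density of $\vartheta$ and $Y_1',\ldots,Y_n'$, given all the randomization. The matrix $\Xi=(\Gamma,\nu_1u_1,\ldots,\nu_ku_k)$ satisfies $\Xi\nabla_\vartheta\mu(x)=\psi(x)$. Put $S=\Xi\nabla_\vartheta\log q$, and let $\tilde\beta$ be the projection of $\hat\beta$ on $[-B,B]^d$. Integration by parts in $\vartheta$ gives
\[
E\{(\tilde\beta-\xi)^TS\}=\tr\,\Gamma=s(\psi).
\]
The vector $S$ is the sum of a prior term and $n$ martingale differences of the form
\[
\psi(x_j)\{Y_i'-\mu(x_j)\}/\{\sigma^2+\tau(x_j)\}.
\]
Each of these has second moment at most one, whichever cell is chosen, because $|\psi|^2\le\sigma^2+\tau$. The prior term has second moment $\pi^2\tr(\Gamma\Gamma^T)/B^2+\zeta^2\sum_l\nu_l^2/a_l^2$, and $\sum_l\nu_l^2/a_l^2=N^2/t'$. By the Cauchy--Schwarz inequality, for every $J$,
\begin{equation}\label{eq:vt}
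E|\tilde\beta-\xi|^2\ge\frac{s(\psi)^2}{n+\zeta^2N^2/t'+\pi^2\tr(\Gamma\Gamma^T)/B^2}.
\end{equation}

Return to the original experiment, where $|\tilde\beta-\xi|\le|\hat\beta-\beta(m)|+|\beta(m)-\xi|$. If the strategy satisfies \eqref{eq:ab}, take $\zeta=1$. By \eqref{eq:limit}, the upper limit in $J$ of the left side of \eqref{eq:vt} is at most $a+b(t'+\int\tau)\le a+b$. For an arbitrary strategy take $\zeta=\pi$. Then $\pr(m\notin{\cal M})\to0$ by \eqref{eq:limit}. Since $|\tilde\beta-\xi|$ is bounded, the upper limit is at most $\sup_{\cal M}\Risk$. In both cases, let $B\to\infty$ and $t'\uparrow t(\psi)$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

For part (i), take $\psi=y\kappa^{1/2}\phi$ with $0<y<1$. Then $N=0$ and $s^2=y^2\rho$. Also $t\ge1-y^2>0$, because $(y^2v-\sigma^2)_+\le y^2(v-\sigma^2)$. Letting $y\uparrow1$ in Proposition \ref{prop:lower} gives ${\cal R}_n\ge\rho/n$. Theorem \ref{thm:wls} with $p=h/d$ gives ${\cal L}_n\le d(1+\sigma^2)/n$ for $n\ge n_0$, and \eqref{eq:order} completes this part.

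For part (ii), Lemma \ref{lem:V} below shows that $\gamma>0$ and expands $V_n(1)$ and $V_n(\pi)$. In view of Proposition \ref{prop:lower} and \eqref{eq:order}, it remains to show that the strategy \eqref{eq:opt} exists and has maximal risk at most $V_n(1)$. Let $n$ be large and let $\psi=\psi_n$ be the maximizer given by Lemma \ref{lem:V} for $\zeta=1$. Use the notation \eqref{eq:aux} and put $c=\alpha N/t$. By that lemma, $\Sigma$ tends to a nonsingular matrix, $\alpha\asymp n^{-1/2}$ and $c\asymp1$.

\emph{Step 1: the form of the maximizer.} The derivative of $N$ in a direction $\delta\in L_2$ is $\int\chi^T\delta$. The one-sided derivative of $\log(s^2/D)$ in this direction is not positive. After multiplication by $s/2$ this reads
\[
\int(\phi-\alpha\chi)^T\delta\le c\int_{|\psi|>\sigma}\psi^T\delta+c\int_{|\psi|=\sigma}(\psi^T\delta)_+ .
\]
As $\delta$ is arbitrary, it follows that almost everywhere
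\begin{equation}\label{eq:kkt}
\phi-\alpha\chi=w\psi,
\end{equation}
where $0\le w(x)\le c$, with $w=c$ on $\{|\psi|>\sigma\}$ and $w=0$ on $\{|\psi|<\sigma\}$.

Put $M=\alpha\Sigma^{-1/2}$ and $\Lambda=I+M\Gamma$. The matrix $M$ is positive definite, $M\to0$ and $\Lambda\to I$. Since $\alpha\chi=M(\psi-\Gamma\phi)$, equation \eqref{eq:kkt} says that
\[
\psi(x)=F\{x,w(x)\},\qquad\text{where } F(x,y)=(yI+M)^{-1}\Lambda\phi(x).
\]
For large $n$ and every $x$, $|F(x,y)|$ decreases strictly in $y\ge0$, from a value above $\sigma$ to zero. Let $w_0(x)$ be the unique $y$ at which it equals $\sigma$. The function $w_0$ is continuous. It lies between $|\Lambda\phi|/\sigma-\lambda_{max}(M)$ and $|\Lambda\phi|/\sigma$, so $w_0\to h^{1/2}/\sigma$ uniformly. The conditions following \eqref{eq:kkt} exclude $|\psi|<\sigma$ and force
\begin{equation}\label{eq:w}
w=\min(c,w_0).
\end{equation}
After a change on a null set, $\psi$ is therefore continuous and $|\psi|\ge\sigma$. Along any subsequence on which $c\to c_\infty$, we have $|\psi|^2\to\max(\sigma^2,h/c_\infty^2)$ uniformly. Since $\psi\to\psi^*$ in $L_2$, this limit is $v$. Hence $c\to\kappa^{-1/2}$.

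\emph{Step 2: the design.} Since $\int\psi^T\chi=N$, \eqref{eq:kkt} gives
\begin{equation}\label{eq:mass}
\int w|\psi|^2=s-\alpha N=ns/D .
\end{equation}
Thus the function $p=Dw|\psi|^2/(ns)$ in \eqref{eq:opt} is a density, and by Step 1 it is bounded below uniformly in $n$. By Lemma \ref{lem:exist} below, a $(p,G_\psi)$-balanced design of size $n$ exists for all large $n$.

\emph{Step 3: the risk.} For a square-integrable $f$ let $T(f)=(s/D)\sum_if(X_i)\psi(X_i)/|\psi(X_i)|^2$. Then
\[
ET(f)=\int fw\psi=\int f(\phi-\alpha\chi).
\]
By \eqref{eq:B1}, $T(f)$ equals its expectation when $f$ is a coordinate of $\phi$ or $\psi$, and hence also when it is a coordinate of $\chi$. The coordinates of $\phi$ and $\chi$ are orthonormal. Write $m=\phi^T\beta+\chi^T\theta+r$, with $r$ orthogonal to all of them, so that $\|m-\ell\|^2=|\theta|^2+\|r\|^2$. Then $ET(r)=0$ and
\[
\hat\beta-\beta=-\alpha\theta+T(r)+\frac sD\sum_{i=1}^n\frac{\psi(X_i)}{|\psi(X_i)|^2}\,\ve_i .
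\]
Using \eqref{eq:B2}, $w\le c$ and $\alpha^2=sc/D$, we obtain
\[
\Risk(m)\le\alpha^2|\theta|^2+\frac sD\int w(\sigma^2+r^2)\le\frac sD\Big\{\sigma^2\int w+c\,\|m-\ell\|^2\Big\}.
\]
Finally, $\int w(|\psi|^2-\sigma^2)=c(1-t)$ and $ct=\alpha N$. Together with \eqref{eq:mass} this gives
\[
\sigma^2\int w+c=\int w|\psi|^2+ct=s .
\]
The maximal risk over $\cal M$ is therefore at most $s^2/D=V_n(1)$. \qed

\begin{lemma}\label{lem:V}
Let $\sigma^2>\sigma^2_{min}$ and fix $\zeta>0$. Then $\Sigma(\psi^*)$ is nonsingular and
\[
nV_n(\zeta)=\rho-\zeta\gamma n^{-1/2}+O(1/n).
\]
For large $n$ the supremum in \eqref{eq:V} is attained at a function $\psi_n$, where $\|\psi_n-\psi^*\|\to0$ and $t(\psi_n)\asymp n^{-1/2}$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:V}}\\
If $\Sigma(\psi^*)a=0$, then $(v/h)^{1/2}a^T\phi$ is a polynomial. It equals $\kappa^{1/2}a^T\phi$ on $\{\kappa h>\sigma^2\}$, and hence everywhere. On $\{\kappa h<\sigma^2\}$ we have $v/h>\kappa$, so $a^T\phi$ vanishes on an interval, and $a=0$. In particular $N^*=N(\psi^*)>0$.

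Put $s^*=s(\psi^*)=\rho^{1/2}$ and $b=s^*\kappa^{-1/2}$, so that $\gamma=2s^*N^*b^{1/2}$. Let $u=(\kappa h/v)^{1/2}$. This function is bounded away from zero, is at most one, and equals one where $v>\sigma^2$. Hence $(|\psi|^2-\sigma^2)_+\ge u(|\psi|^2-\sigma^2)$, with equality for $\psi=\psi^*$. Subtracting the two relations and integrating gives $-t(\psi)\ge\int u(|\psi|^2-|\psi^*|^2)$. Since $u\psi^*=\kappa^{1/2}\phi$, this is
\begin{equation}\label{eq:key}
s(\psi)\le s^*-\frac{t(\psi)+\Delta}{2\kappa^{1/2}},\qquad\text{where }\Delta=\int u|\psi-\psi^*|^2 .
\end{equation}

For small $y>0$ consider the test function $[\{v-y(v-\sigma^2)\}/h]^{1/2}\phi$. It has $t=y$, $s^2=\rho-by+O(y^2)$ and $N=N^*+O(y)$. With $y=\zeta s^*N^*(bn)^{-1/2}$, the ratio in \eqref{eq:V}, multiplied by $n$, equals $\rho-\zeta\gamma n^{-1/2}+O(1/n)$. This proves the lower bound.

Changing the sign of $\psi$ does not change the ratio. It therefore suffices to consider functions with $s\ge0$ whose ratio is at least that of the test function, and the following estimates are uniform over them. Put $x=\zeta^2N^2/(nt)$. Then $s^2/(1+x)\ge\rho-O(n^{-1/2})$, and \eqref{eq:key} shows that $x$, $t$ and $\Delta$ are $O(n^{-1/2})$. Thus $\|\psi-\psi^*\|\to0$ and $N\to N^*$, and the bound on $x$ gives $t\asymp n^{-1/2}$. By \eqref{eq:key} and the inequality of the arithmetic and geometric means,
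\[
\frac{s^2}{1+x}\le\rho-b(t+\Delta)-\rho x+O(1/n)\le\rho-2\zeta s^*N(b/n)^{1/2}-b\Delta+O(1/n).
\]
Here $N\ge N^*-O(\Delta^{1/2})$, and $C(\Delta/n)^{1/2}-b\Delta\le C^2/(4bn)$ for any $C$. This proves the upper bound.

For fixed large $n$, take a maximizing sequence of such functions. It is bounded in $L_2$, and $t$ is bounded away from zero along it. Under weak convergence $s$ is continuous, $N$ is lower semicontinuous and $t$ is upper semicontinuous. So a weak limit point is a maximizer with $s\ge0$, and the preceding estimates apply to it. \qed

\begin{lemma}\label{lem:exist}
Let $\psi=\psi_n$ and $p=p_n$ be as in Steps 1 and 2 of the proof of Theorem \ref{thm:main}. Then a $(p,G_\psi)$-balanced design of size $n$ exists for all large $n$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:exist}}\\
The functions that span $G_\psi$ may become linearly dependent in the limit, so it has to be shown that orthonormal bases converge. Suppose that the claim fails for infinitely many $n$. Subsequences of these $n$ are taken below without further notice. The space $G_\psi$ contains $1$, which is the trace of $\psi\psi^T/|\psi|^2$. We may assume that its dimension is a constant $k+1$. Choose an orthonormal basis $1,g_{n1},\ldots,g_{nk}$.

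Let $\Omega\subset\mathbb C$ be a bounded open rectangle containing $[-1,1]$, on whose closure $h(z)=\phi(z)^T\phi(z)$ has positive real part. The function
\[
P_n(z,y)=\det(yI+M)^2\,\{1-F(z,y)^TF(z,y)/\sigma^2\}
\]
is a polynomial, monic of degree $2d$ in $y$ and of degree at most $2K$ in $z$. Its coefficients converge to those of $y^{2d-2}\{y^2-h(z)/\sigma^2\}$. The root $h(z)^{1/2}/\sigma$ of the limit is simple and uniformly separated from the other roots. By Rouch\'e's theorem, for large $n$ exactly one root of $P_n(z,\cdot)$ lies near it. This root is holomorphic on $\Omega$, converges uniformly to $h^{1/2}/\sigma$, and extends $w_0$.

By \eqref{eq:w}, each basis function $g_{nl}$ has the form
\[
\frac{H_1\{z,w_0(z)\}}{\det\{w_0(z)I+M\}^2}\ \text{ on }\{w_0\le c\},\qquad
\frac{H_2(z)}{F(z,c)^TF(z,c)}\ \text{ on }\{w_0\ge c\},
\]
where $H_1,H_2$ are polynomials whose degrees are bounded in terms of $K$. Call these two holomorphic functions its branches. The denominators converge uniformly on $\Omega$ to $(h/\sigma^2)^d$ and $\kappa h$, which are bounded away from zero.

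Each numerator is a root of a monic polynomial in a variable $Y$ whose coefficients are polynomials in $z$, with bounded total degree. For the second this is $Y-H_2(z)$. For the first it is the product of $Y-H_1(z,y)$ over the $2d$ roots $y$ of $P_n(z,\cdot)$, by the theorem on symmetric polynomials.

Every compact interval in $\{\kappa h<\sigma^2\}$ eventually lies in $\{w_0<c\}$, and every compact interval in $\{\kappa h>\sigma^2\}$ eventually lies in $\{w_0>c\}$. As $\|g_{nl}\|=1$, each numerator is bounded in $L_2$ on a fixed interval. By Lemma \ref{lem:alg} below and Montel's theorem, we may assume that all branches converge, with their derivatives, uniformly on $[-1,1]$.

Each $g_{nl}$ is continuous and changes branch only finitely often, since $w_0$ is analytic and, for large $n$, not constant. These functions are therefore uniformly bounded and uniformly Lipschitz, and we may assume that they converge uniformly. The limits, together with $1$, are orthonormal. The derivatives converge uniformly on compact intervals that avoid the finite set $\{\kappa h=\sigma^2\}$. Lemma \ref{lem:bal} now gives the design for all large $n$ in the subsequence, which is a contradiction. \qed

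\medskip
The next lemma is a qualitative form of the Bernstein-type inequalities for algebraic functions of \citet{RY}. A direct proof is included.

\begin{lemma}\label{lem:alg}
Let $f_n$ be holomorphic on an open rectangle $\Omega\supset[-1,1]$ and bounded in $L_2$ on a fixed subinterval of $[-1,1]$ of positive length. Suppose that $Q_n\{z,f_n(z)\}=0$ on $\Omega$, for nonzero polynomials $Q_n$ of bounded degree. Then a subsequence of $f_n$ is uniformly bounded on a complex neighborhood of $[-1,1]$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:alg}}\\
Normalize the coefficients and pass to a subsequence on which $Q_n\to Q\ne0$. Let $a(z)$ be the leading coefficient of $Q(z,Y)$ as a polynomial in $Y$; it has finitely many zeros. Choose a closed rectangle in $\Omega$ that contains $[-1,1]$ in its interior and whose boundary avoids these zeros. Let $T\subset\Omega$ be a compact connected set that avoids the zeros and contains both this boundary and a subinterval $I$ of the given interval.

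For any sufficiently large fixed $R$, the polynomial $Q$ has no zero on $T\times\{|Y|=R\}$, and the same holds for $Q_n$ when $n$ is large. Hence $|f_n|\ne R$ on $T$. If $R$ is large enough, the $L_2$ bound gives $|f_n|<R$ somewhere on $I$. By connectedness $|f_n|<R$ on $T$, and by the maximum principle the same holds on the rectangle. \qed

\subsection*{Proof of Proposition \ref{prop:strat}}

Let $\hat Q=n^{-1}\sum_i\phi(X_i)\phi(X_i)^T/p(X_i)$. For a unit vector $u$, the function $f=(u^T\phi)^2/p$ takes values in $[0,d]$ and is a ratio of polynomials of degree at most $2K$. Either it is constant or it takes each value at most $2K$ times, so its total variation is at most $2Kd$. Each $f(X_i)$ differs from its mean by at most the variation of $f$ on the $i$th interval. As $\int fp=1$, it follows that $u^T\hat Qu\ge1-2Kd/n$ for every realization of the design. Now
\[
\hat\beta-\beta=\hat Q^{-1}\,\frac1n\sum_{i=1}^n\frac{\phi(X_i)}{p(X_i)}\{m(X_i)-\ell(X_i)+\ve_i\}.
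\]
The average has mean zero and independent terms, so for $m\in\cal M$ its second moment is at most $d(\sigma^2+1)/n$. This proves the upper bound. The lower bound is part of Theorem \ref{thm:main}(i). \qed

\end{document}
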